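# The limits of screening under partial orthogonality in linear errors-in-variables models

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional linear errors-in-variables models, covariates are commonly screened one at a time. For deterministic designs whose important and unimportant columns have correlations at most $n^{-\theta}$, $0<\theta\le 1/2$, Nghiem et al. (2021) stated a selection guarantee for $s=o(n^\theta)$ important variables and $\log p=o(n^{1/2})$. We determine how far this range can be extended. We keep their conditions on the design and the signal, and take the measurement errors to be Gaussian with a known covariance matrix. When this matrix has bounded spectral norm, every marginal ranking rule fails on some model once $s^2\log p\gg n$. Exact selection is nevertheless possible for $\log p\le cn$ and $s\le cn^\theta/\sqrt{\log n}$, by a procedure whose first stage does not use the outcome. No procedure succeeds uniformly when $\log p\ge Cn$ or $s\ge n^\theta$, and at $\theta=1/2$ the logarithmic factor is necessary. For polynomially growing measurement error, we find the critical exponent of $\log p$ and show that it is discontinuous.

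## 1 Introduction

Gene expression studies record many noisy features on few subjects, and only a small number of these features are expected to affect the outcome. A standard description of such data is the linear errors-in-variables (EIV) model
$$
y=X\beta+\varepsilon,\qquad W=X+U. \tag{1}
$$
We observe the outcome $y\in\mathbb R^n$ and the surrogate matrix $W\in\mathbb R^{n\times p}$. The design $X$ is deterministic and unknown. The aim is to find the support $\mathcal S$ of $\beta$, which has at most $s$ elements.

When $X$ is observed, Huang et al. (2008) studied this problem under *partial orthogonality*, meaning that the important columns are almost orthogonal to the others. Their marginal bridge estimator selects $\mathcal S$ consistently for $s=o(n^{1/2})$ and $\log p=o(n)$. Guarantees under measurement error are weaker. The covariance screening of Kaul et al. (2016) assumes $s\log p=o(n)$, and the conditions for the corrected forward screening of Li et al. (2026) imply $s^2\log p=o(n)$. For random Gaussian designs, the minimax estimation bounds of Belloni et al. (2017) also point to a barrier near $s\log p=n$ when the nonzero coefficients are of constant size.

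The closest work is Nghiem et al. (2021), who introduced corrected penalized marginal screening (PMSc) and corrected sure independence screening (SISc). Their Theorem 2 treats PMSc under partial orthogonality with $\log p=o(n^{1/2})$. Their Theorem 3, for SISc, formally permits $\log p$ of order $n$. However, $X$ has rank at most $n$, so their conditions (C4) and (C10) force $p$ to be polynomial in $n$.

In this paper, we ask whether the gap between the noisy and error-free ranges is unavoidable. For marginal ranking rules, we show that a polynomial loss is unavoidable. For general procedures it is not: with Gaussian errors of known covariance and bounded spectral norm, the largest possible order of $\log p$ is $n$, even for $s$ of order $\sqrt{n/\log n}$ under the condition of Huang et al. In that case $s\log p$ is almost $n^{3/2}$. The reason is geometric. Among very many vectors in $\mathbb R^n$, few can be almost orthogonal to nearly all the rest, so the unimportant columns carry information about $\mathcal S$. We show how to extract this information through the noise, and give lower bounds that match up to logarithmic factors.

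Section 2 gives the limit of marginal screening and the procedure that passes it. Section 3 gives lower bounds for all procedures, and Section 4 concludes. All proofs are in Appendix A.

Throughout, $X_j$ and $W_j$ denote columns, and $\xi_j=n^{-1}\langle X_j,X\beta\rangle$. For vectors and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. Kullback–Leibler divergence is written $D(\cdot\|\cdot)$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which depend only on quantities declared fixed. All statements are for sufficiently large $n$.

## 2 Screening procedures under partial orthogonality

We assume the following conditions.

- **(A1)** The $\varepsilon_i$ are iid, centered, sub-Gaussian with variance proxy $\sigma^2$, and independent of $U$.
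- **(A2)** The rows of $U$ are iid $N(0,\Sigma_u)$, where $\Sigma_u$ is known and $\lambda_{\max}(\Sigma_u)\le\nu$.
- **(A3)** $|\mathcal S|\le s$, and every $k\in\mathcal S$ has $b_0\le|\beta_k|\le b_1$ and $|\xi_k|\ge\xi_0$.
- **(A4)** $n\le\|X_j\|^2\le C_2n$ for all $j$.
- **(A5)** $|\langle X_j,X_k\rangle|\le\mu n$ for $j\notin\mathcal S$ and $k\in\mathcal S$.
- **(A6)** $\|X\beta\|^2\le Vn$.

The positive constants $\sigma,b_0,b_1,\xi_0,C_2$ are fixed. The other parameters may vary with $n$, subject to
$$
p\ge n,\qquad 4\le s\le n/2,\qquad V\ge s,\qquad \nu\ge1,\qquad n^{-1/2}\le\mu\le1/2 .
$$

Up to scaling, (A3)–(A5) are conditions (C3)–(C6) of Nghiem et al. (2021), with $\mu$ of order $n^{-\theta}$. Condition (A6) only records the size of the signal. It always holds with $V=b_1^2C_2s^2$, and it holds with $V=O(s)$ if the normalized Gram matrix of the important columns has bounded eigenvalues. Condition (A2) is stronger than their sub-Gaussian condition (C2), so our lower bounds with fixed $\nu$ also apply in their setting.

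For the lower bounds, we assume $b_0\le1\le b_1$, $\xi_0\le1$ and $C_2\ge2$. We say that *screening to size $d$ is impossible* for a family of procedures if every member that returns a set $\hat{\mathcal Q}$ of at most $d$ variables has $\mathbb P(\mathcal S\subseteq\hat{\mathcal Q})\le1/2$ at some model satisfying (A1)–(A6). Procedures may be randomized. With $d=s$, impossibility rules out uniform selection consistency.

### 2.1 Marginal screening

A *marginal rule* ranks the variables by a score $\psi(W_j,y,(\Sigma_u)_{jj})$, breaks ties at random, and keeps a leading segment of the ranking. The length of the segment may depend on all the data. SISc is such a rule. So is PMSc with bridge exponent $\alpha$, however its tuning parameter is chosen: its score is
$$
|\langle W_j,y\rangle|^{2-\alpha}\{\|W_j\|^2-n(\Sigma_u)_{jj}\}^{\alpha-1},
$$
taken to be infinite if the term in braces is not positive.

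**Theorem 1.** *Let $V\le s^2$. Screening to size $d$ is impossible for marginal rules if*
$$
\log(p/d)\ge C\{1+n/(\nu V)\}.
$$
*This holds even when $\Sigma_u=\nu I$ and the inner products in (A5) are zero. If $V=s\le\sqrt n$, the important columns can also be taken mutually orthogonal.*

Theorem 1 shows that Theorem 2 in the arXiv version of Nghiem et al. (2021) needs an additional hypothesis. The choices $\theta=1/2$, $s\asymp n^{0.4}$, $\log p\asymp n^{0.3}$ and $\lambda_n=1/\log n$ satisfy their conditions, yet Theorem 1 applies with $V=s^2$. Their proof uses $\|\sum_{k\in\mathcal S}X_k\|^2=O(ns)$, which does not follow from those conditions. When $V=O(s)$, their range lies inside that of Theorem 3(a) below.

### 2.2 Corrected coherence screening

For a set $\mathcal A$ of $N$ columns and an even integer $q$, define
$$
F=\frac1N\sum_{l\in\mathcal A}X_l^{\otimes q},\qquad
\rho_j^q=\frac1N\sum_{l\in\mathcal A}\langle X_j,X_l\rangle^q,\qquad
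\bar\rho^{\,q}=\frac1N\sum_{j\in\mathcal A}\rho_j^q .
$$
Then $\rho_j^q=\langle X_j^{\otimes q},F\rangle$ and $\bar\rho^{\,q}=\|F\|^2$. The inequality of Welch (1974) gives $\bar\rho\ge\sqrt{qn}/4$. An important column has $\rho_k$ of order at most $n\mu$ when $N$ is large. Thus, for $q\gg n\mu^2$, the important columns have unusually small coherence with the others, and we delete columns whose coherence is large.

Total coherence was used to detect outliers by Rahmani and Atia (2017). Here the difficulty is that the noise in individual inner products can exceed the differences we wish to detect. We use three existing devices to handle it.

The first is data fission (Rasines and Young, 2023; Leiner et al., 2025). Adding independent $N(0,\nu I-\Sigma_u)$ rows to $W$ makes its errors iid $N(0,\nu)$. Suppose that $\sum_i\nu/v_i\le1$. Then $\operatorname{diag}(v_i)-\nu\mathbf 1\mathbf 1^\top$ is positive semidefinite. Adding a Gaussian vector with this covariance to each entry produces *independent copies* $X+U^{(i)}$, where $U^{(i)}$ has iid $N(0,v_i)$ entries.

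The second is the Hermite correction for powers of a normal mean (see Stefanski, 1989). For error variance $\tau$, put
$$
H_q(w)=\mathbb E_Z(w+\sqrt{-\tau}\,Z)^{\otimes q},\qquad Z\sim N(0,I_n).
$$
This real tensor is unbiased for $x^{\otimes q}$ when $w\sim N(x,\tau I)$. The third device is simulated remeasurement (Cook and Stefanski, 1994), which we use to amplify a small probability of detection.

Set $\eta=e^{-26}$ and
$$
\Lambda_q=(n/q)^q,\qquad r_q=2+\frac{\log n}{q},\qquad
\tau_q=\frac{\eta\sqrt{n/q}}{4r_q},\qquad R_q=\lceil46\log(n/q)\rceil .
$$
Let $q_0$ be the smallest power of two that is at least $64n\mu^2/\eta^2$. Let $\mathcal D$ consist of the powers of two $q\in[q_0,n/e]$ with $\Lambda_q^{10}\le p$.

*Corrected coherence screening* starts from $\mathcal A=\{1,\dots,p\}$ and visits $q\in\mathcal D$ in decreasing order. At each $q$, it takes $\tau=\tau_q$ and repeats the following round while $|\mathcal A|\ge\Lambda_q^{10}$, at most $R_q$ times.

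1. Take an unused copy $W'$ with error variance $\tau$, and form $\hat F=|\mathcal A|^{-1}\sum_{l\in\mathcal A}H_q(W'_l)$.
2. Take an unused copy $W''$ with error variance $\tau/2$. Draw $\lceil e^{7q}\rceil$ independent vectors $Z_b\sim N(0,\tau I/2)$.
3. Delete every $j\in\mathcal A$ for which $\max_b\langle H_q(W''_j+Z_b),\hat F\rangle\ge e^{-2q}\|\hat F\|^2$.

Call the final set $\hat{\mathcal A}$. One more copy $W^0$, with error variance $2\nu$, is reserved for selection.

**Theorem 2.** *Assume (A2), (A4), (A5), $|\mathcal S|\le n$, $\mu\le c$ and*
$$
\nu^2\{\log(e\nu)\log p+\log^4n\}\le cn. \tag{2}
$$
*Then all the required copies can be generated from $W$, and with probability at least $1-1/n$,*
$$
\mathcal S\subseteq\hat{\mathcal A},\qquad \log|\hat{\mathcal A}|\le Cn\mu^2\log(1/\mu).
$$
*The procedure uses $p^3n^{O(1)}$ arithmetic operations.*

For fixed $\nu$ and $\mu=n^{-1/2}$, this reduces $e^{cn}$ variables to $n^C$ without using $y$. The size bound has the same form as the bound of Alon (2009) on the number of pairwise almost orthogonal vectors. Once the set is this small, covariance screening can finish the selection.

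**Theorem 3.** *Assume (A1)–(A6) and $b_1s\mu\le\xi_0/4$. Then $\mathbb P(\hat{\mathcal Q}=\mathcal S)\ge1-2/n$ in each of the following cases.*

*(a) $\nu V\log p\le cn$, and $\hat{\mathcal Q}=\{j:|\langle W_j,y\rangle|\ge n\xi_0/2\}$.*

*(b) Condition (2) holds, $\nu V\mu^2\log(1/\mu)\le c$, and $\hat{\mathcal Q}=\{j\in\hat{\mathcal A}:|\langle W^0_j,y\rangle|\ge n\xi_0/2\}$.*

Part (a) is the usual analysis of covariance screening, as in Kaul et al. (2016), and shows that Theorem 1 is sharp in order. In part (b), the restriction on $p$ involves neither $s$ nor $V$.

## 3 Limits for all procedures

Let $K_\mu$ be the largest number of unit vectors in $\mathbb R^{n-2}$ whose pairwise inner products are at most $\mu$ in absolute value. An orthonormal basis, and random sign vectors with Hoeffding's inequality, give
$$
K_\mu\ge\max\{n-2,\ \lfloor e^{(n-2)\mu^2/4}\rfloor\}. \tag{3}
$$

**Theorem 4.** *Let $V\le s^2$. Screening to size $d$ is impossible for all procedures, even when $\Sigma_u=\nu I$, in each of the following cases.*

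*(a) $\log(p/d)\ge C\{1+n/(\nu V)+n/\nu^2\}$.*

*(b) $\log(\min\{p,K_\mu\}/d)\ge C\{1+n/(\nu V)\}$.*

*(c) $s\mu\ge1$ and $d<2s$.*

The three cases correspond to the three quantitative hypotheses of Theorem 3(b). The examples for (a) and (b) have collinear important columns, which (A1)–(A6) and the conditions of Nghiem et al. allow.

We call selection *possible* if some procedure has $\mathbb P(\hat{\mathcal Q}=\mathcal S)\to1$ uniformly over the class.

**Corollary 1.** *Fix $\nu$ and $\theta\in(0,1/2]$, and assume (A1)–(A5) with $\mu=n^{-\theta}$.*

*(a) Selection is possible if $\log p\le cn$ and $s\le cn^\theta/\sqrt{\log n}$. It is impossible if $\log p\ge Cn$ or $s\ge n^\theta$.*

*(b) For $\theta=1/2$, selection is impossible if $s\ge C\sqrt{n/\log n}$.*

*(c) If (A6) is added with $V=O(s)$, part (a) holds with the factor $\sqrt{\log n}$ removed.*

Thus, in cases (b) and (c), the limits on both $s$ and $\log p$ are determined up to constants. We next let the measurement error grow, as condition (C9b) of Nghiem et al. permits.

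**Corollary 2.** *Assume (A1)–(A6) with $s\le V\le s^2$ and*
$$
s\asymp n^a,\quad V\asymp n^v,\quad \nu\asymp n^u,\quad \mu=n^{-\theta},\quad \log p\asymp n^\gamma,
$$
*where $0<a<\theta\le1/2$, $u\ge0$, $u+v<1$ and $\gamma>0$ are fixed, and $u+v\ne2\theta$. Selection is possible for $\gamma<\gamma^*$ and impossible for $\gamma>\gamma^*$, where*
$$
\gamma^*=\begin{cases}1-u-\min(u,v),& u+v<2\theta,\\ 1-u-v,& u+v>2\theta.\end{cases}
$$
*For marginal rules, the critical exponent is $1-u-v$ in both cases.*

Marginal screening therefore has the optimal exponent exactly when $u\ge v$ or $u+v>2\theta$. When $u<v$, the optimal exponent jumps by $v-u$ across the line $u+v=2\theta$.

## 4 Conclusion

Under partial orthogonality, Gaussian measurement error of known covariance and bounded spectral norm does not reduce the order of $\log p$ at which selection is possible. It costs at most a factor $\sqrt{\log n}$ in sparsity. The polynomial loss suffered by marginal screening comes from examining each column separately.

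These results concern what is possible in principle. The constants in our procedure are far too large for samples of ordinary size. Also, the gain occurs when $\log p\gg n\mu^2$. The earlier theorems under partial orthogonality include this range, but there (A5) is a substantial restriction on the realized design, and independent Gaussian columns do not satisfy it.

We have not extended Theorem 2 to non-Gaussian errors, to unknown $\Sigma_u$, or to a bound on only the diagonal of $\Sigma_u$. We also do not know whether the logarithmic factors in (2) are necessary, or whether the one in Corollary 1(a) is necessary for $\theta<1/2$.

# Appendix

## A Technical proofs

We use three standard facts.

**(B1)** For probability measures $P,Q$ and an event $E$, the data processing inequality gives
$$
D(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2 .
$$

**(B2)** (Nelson, 1973.) Let $f=\sum_if_i$ be a polynomial in a Gaussian vector, with $f_i$ in the $i$th Wiener chaos. For $r\ge2$,
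$$
\|f\|_r^2\le\sum_i(r-1)^i\|f_i\|_2^2 .
$$

**(B3)** (Borell, 1982; see also Mossel et al., 2006.) Let $G_1,G_2$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. For measurable sets $B,E$,
$$
\mathbb P(G_1\in B,\,G_2\in E)\ge\{\mathbb P(G_1\in B)\,\mathbb P(G_2\in E)\}^{1/(1-\varrho)}.
$$

The lower bounds use two blocks of important columns.

The *orthogonal block* has $s$ orthogonal columns of squared norm $n$, each with coefficient $1$. It has $\xi_k=1$ and $\|X\beta\|^2=sn$.

For the *paired block*, put $t=\lceil\sqrt V/2\rceil$. Since $4\le s\le V\le s^2$, we have $V/4\le t^2\le V$ and $t+2\le s$. Take orthogonal vectors $\mathbf a,z$ of squared norm $n$. The block has $t$ copies of $\mathbf a$ with coefficient $1$, and two copies of $z+\mathbf a/t$ with coefficients $1$ and $-1$. Then $X\beta=t\mathbf a$. The first $t$ columns have $\xi_k=t$, and the last two have $\xi_k=1$.

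Both blocks satisfy (A3), (A4) and (A6).

### A.1 Proof of Theorem 1

Take either block, let $h$ be its rank, and choose a column $k$ with $\xi_k=1$ that is not parallel to $\mathbf m=X\beta$. Apply to the block a Haar-distributed orthogonal map $O$ that fixes $\mathbf m$. Let $L$ be the span of the rotated block. Given $O$, draw the unimportant columns independently and uniformly from the sphere of radius $\|X_k\|$ in $L^\perp$. Every resulting design is admissible, and $y=\mathbf m+\varepsilon$ is independent of $(O,W)$.

Let $P$ be the law of $W_k$, averaged over $O$. Let $Q_O$ be the law of an unimportant $W_j$ given $O$. To compare these laws, fix $O$ and let $x$ be an independent random rotation of $X_k$ fixing $\mathbf m$. Project $x$ onto $L^\perp$ and rescale it to norm $\|x\|$. The resulting vector $x'$ has the law of an unimportant column.

Write $\Pi_L$ for projection onto $L$. Since $1-\cos\phi\le\sin^2\phi$ on $[0,\pi/2]$, we have $\|x-x'\|^2\le2\|\Pi_Lx\|^2$. Also,
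$$
\mathbb E\|\Pi_Lx\|^2\le\frac{n^2}{\|\mathbf m\|^2}+2n\frac{h-1}{n-1}.
$$
Joint convexity of divergence gives, for every $O$,
$$
D(P\|Q_O)\le\frac{\mathbb E\|x-x'\|^2}{2\nu}\le\kappa:=\frac{n^2/\|\mathbf m\|^2+2h}{\nu}.
$$
For the paired block, $\kappa\le4n/(\nu V)+4$. For the orthogonal block with $s\le\sqrt n$, we have $\kappa\le3n/(\nu s)$.

Condition on $y$, and attach an independent uniform tie-breaker to each score. Let $E$ be an upper level set of the resulting order with $P(E)=1/4$. By (B1), $Q_O(E)\ge e^{-4\kappa}/16$.

There are at least $p/2$ unimportant columns. Given $O$ and $y$, the number of them in $E$ is binomial with mean at least $pe^{-4\kappa}/32\ge16d$. By Chebyshev's inequality, this number is below $d$ with probability at most $1/4$. Otherwise, column $k$ can rank among the first $d$ only if it lies in $E$.

The probability of retaining $k$, averaged over the designs, is therefore at most $1/2$. Some deterministic design satisfies the same bound. ∎

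### A.2 Proof of Theorem 2

We begin with a moment bound.

**Lemma 1.** *Let $G\sim N(x,\tau I)$ and let $T$ be a symmetric $q$-tensor. Let $T_i$ be the $i$-tensor obtained by contracting $q-i$ slots of $T$ with $x$. Then $\mathbb E\langle H_q(G),T\rangle=\langle x^{\otimes q},T\rangle$, and for $r\ge2$,*
$$
\|\langle H_q(G),T\rangle\|_r^2\le\sum_{i=0}^q\binom qi(rq\tau)^i\|T_i\|^2\le(\|x\|^2+rq\tau)^q\|T\|^2 . \tag{4}
$$
*For $T=F$ and $x=X_j$, the middle expression is at most $(\rho_j^2+rq\tau\bar\rho)^q$.*

*Proof.* The definition of $H_q$ gives the chaos expansion
$$
\langle H_q(G),T\rangle=\sum_{i=0}^q\binom qi\langle H_i(G-x),T_i\rangle .
$$
Its $i$th term has second moment $\binom qi^2i!\,\tau^i\|T_i\|^2$. The first inequality in (4) follows from (B2) and $\binom qii!\le q^i$. The second follows from $\|T_i\|\le\|x\|^{q-i}\|T\|$.

For $T=F$, apply Hölder's inequality on $\mathcal A\times\mathcal A$ with exponents $q/(q-i)$ and $q/i$:
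$$
\|F_i\|^2=\frac1{N^2}\sum_{l,l'\in\mathcal A}\{\langle X_j,X_l\rangle\langle X_j,X_{l'}\rangle\}^{q-i}\langle X_l,X_{l'}\rangle^i\le\rho_j^{2(q-i)}\bar\rho^{\,i}.
$$
The binomial theorem completes the proof. ∎

Every $q\in\mathcal D$ satisfies $q\ge64$ and $10q\le\log p\le cn$. Hence we may assume that $n/q$ exceeds any required constant. Since $\Lambda_q$ increases for $q\le n/e$, we also have $\Lambda_q\ge n^2/4$.

**Step 1: the copies exist.** The copy $W^0$ uses half of the budget $\sum_i\nu/v_i\le1$. It remains to show that $\sum_{q\in\mathcal D}3\nu R_q/\tau_q\le1/2$.

Suppose that $\mathcal D$ is nonempty, and put $x=\max\mathcal D/n$. We have
$$
1/\tau_q=4\eta^{-1}\{2\sqrt{q/n}+(\log n)/\sqrt{qn}\}.
$$
Summing over powers of two gives
$$
\sum_{q\in\mathcal D}\frac{\nu R_q}{\tau_q}\le C\left\{\nu\sqrt x\log(1/x)+\frac{\nu\log^2n}{\sqrt n}\right\},
$$
where $C$ is absolute. By (2), the second term in braces is at most $\sqrt c$, and
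$$
x\log(1/x)\le c/\{\nu^2\log(e\nu)\}.
$$

If $\log(1/x)\le c^{-1/2}\log(e\nu)$, the square of the first term is at most $\sqrt c$. Otherwise $x<\exp(-c^{-1/2})$, and $\nu^2\le x^{-1/2}$ provided $c\le1/16$. The square of the first term is then at most $\sqrt x\log^2(1/x)$. Both bounds tend to zero with $c$, which proves the claim.

**Step 2: the reference tensor.** In Steps 2–4, consider one round and condition on all earlier rounds. Then $\mathcal A$ is fixed, with $N\ge\Lambda^{10}$, where $\Lambda=\Lambda_q$. Write $r=r_q$.

Symmetric $m$-tensors form a space of dimension $d_m=\binom{n+m-1}m\le(2en/m)^m$ for $m\le n$. Put $V_l=X_l^{\otimes q/2}$. The matrix $N^{-1}\sum_lV_lV_l^\top$ has rank at most $d_{q/2}$, trace at least $n^{q/2}$, and squared Frobenius norm $\bar\rho^{\,q}$. Cauchy–Schwarz on its eigenvalues gives Welch's bound $\bar\rho^{\,q}\ge n^q/d_{q/2}$. Consequently,
$$
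\bar\rho\ge\sqrt{qn}/4,\qquad \bar\rho^{\,q}\ge n^q/\Lambda,\qquad rq\tau\le\min(\eta\bar\rho,n),\qquad n\mu\le\eta\bar\rho/2 . \tag{5}
$$

Let $\Delta=\hat F-F$, an average of $N$ independent centered tensors. Summing (4) over an orthonormal basis of symmetric tensors gives
$$
\mathbb E\|\Delta\|^2\le N^{-1}d_q\{(C_2+1)n\}^q\le\Lambda^{-8}n^q .
$$
Thus $\|\Delta\|\le\Lambda^{-3}n^{q/2}$ except with probability $\Lambda^{-2}$. Fix a value of $W'$ for which this holds.

By (5), $\|\Delta\|\le\Lambda^{-5/2}\|F\|$. The deletion threshold $\zeta=e^{-2q}\|\hat F\|^2$ therefore satisfies
$$
e^{-3q}\bar\rho^{\,q}\le\zeta\le e^{-q}\bar\rho^{\,q}/4 . \tag{6}
$$

Put $f(w)=\langle H_q(w),\hat F\rangle$ and $G_j=W''_j+Z_1\sim N(X_j,\tau I)$. By (4) and (5), $\|\langle H_q(G_j),\Delta\rangle\|_r\le\Lambda^{-1}\bar\rho^{\,q}$. Lemma 1 now yields
$$
\mathbb Ef(G_j)\ge\rho_j^q-\Lambda^{-1}\bar\rho^{\,q},\qquad
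\|f(G_j)\|_r\le(\rho_j^2+\eta\bar\rho^{\,2})^{q/2}+\Lambda^{-1}\bar\rho^{\,q}. \tag{7}
$$

**Step 3: important columns survive.** For $k\in\mathcal S\cap\mathcal A$, conditions (A4) and (A5), together with (5), give
$$
\rho_k^q\le(n\mu)^q+\frac{|\mathcal S|(C_2n)^q}N\le\{(\eta/2)^q+\Lambda^{-7}\}\bar\rho^{\,q}\le(\eta\bar\rho)^q .
$$
By (7),
$$
\|f(G_k)\|_r\le2(2\eta)^{q/2}\bar\rho^{\,q}\le e^{-12q}\bar\rho^{\,q}.
$$
Markov's inequality, (6), and a union bound over the remeasurements show that $k$ is deleted with probability at most $\lceil e^{7q}\rceil e^{-9qr}\le n^{-9}$.

**Step 4: columns of large coherence are deleted.** Suppose that $\rho_j\ge\bar\rho/e$. Then (7) gives
$$
\mathbb Ef(G_j)\ge\rho_j^q/2,\qquad \|f(G_j)\|_2\le2(1+e^2\eta)^{q/2}\rho_j^q .
$$
By (6), $\zeta\le\mathbb Ef(G_j)/2$. Let $E=\{w:f(w)\ge\zeta\}$. Then $\mathbb E[f(G_j)\mathbf 1\{G_j\in E\}]\ge\mathbb Ef(G_j)/2$, so Cauchy–Schwarz gives
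$$
\mathbb P(G_j\in E)\ge\tfrac1{64}(1+e^2\eta)^{-q}\ge e^{-q}.
$$

Put $g(w)=\mathbb P(w+Z_1\in E)$. We claim that $\mathbb P\{g(W''_j)<e^{-6q}\}<e^{-q}$. If not, choose $B\subseteq\{g<e^{-6q}\}$ with $\mathbb P(W_j''\in B)=e^{-q}$. Then
$$
\mathbb P(W''_j\in B,\,G_j\in E)<e^{-7q}.
$$
After standardization, $W_j''$ and $G_j$ have correlation $2^{-1/2}$. Since $1/(1-2^{-1/2})<7/2$, fact (B3) bounds the same probability below by $e^{-7q}$. This contradiction proves the claim.

Column $j$ therefore survives with probability at most
$$
e^{-q}+(1-e^{-6q})^{\lceil e^{7q}\rceil}\le2e^{-q}.
$$

**Step 5: iteration.** The columns covered by Step 4 may be a small fraction of $\mathcal A$. We therefore track the energy
$$
\mathcal E(\mathcal A)=\sum_{j,l\in\mathcal A}\langle X_j,X_l\rangle^q=N^2\bar\rho^{\,q}.
$$
Let $\mathcal A'$ be the set of survivors. Since $q$ is even, $\mathcal E(\mathcal A')\le N\sum_{j\in\mathcal A'}\rho_j^q$. Columns with $\rho_j<\bar\rho/e$ contribute at most $e^{-q}\mathcal E(\mathcal A)$ to this bound. Step 4 covers the others. Including the exceptional event of Step 2, we obtain
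$$
\mathbb E\,\mathcal E(\mathcal A')\le(3e^{-q}+\Lambda^{-2})\mathcal E(\mathcal A)\le e^{-q/2}\mathcal E(\mathcal A). \tag{8}
$$

Suppose that the rounds at degree $q$ begin with at most $\Lambda^{20}$ columns. Let $\mathcal E_i$ be the energy after $i$ rounds, redefined to be zero once fewer than $\Lambda^{10}$ columns remain. By (A4), $\mathcal E_0\le\Lambda^{41}n^q$. By (5), every nonzero $\mathcal E_i$ is at least $\Lambda^{19}n^q$. Hence (8) and Markov's inequality give
$$
\mathbb P(\mathcal E_{R_q}>0)\le e^{-qR_q/2}\Lambda^{22}\le\Lambda^{-1}\le4/n^2 .
$$

The largest $q\in\mathcal D$ satisfies $p<\Lambda_{2q}^{10}\le\Lambda_q^{20}$, so the starting assumption holds there. The same inequality $\Lambda_{2q}^{10}\le\Lambda_q^{20}$ carries it from each successful degree to the next. If all degrees succeed, then $|\hat{\mathcal A}|<\Lambda_{q_0}^{10}$. This also holds when $\mathcal D$ is empty, because $\mu\le c$ ensures $q_0\le n/e$. Finally,
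$$
10q_0\log(n/q_0)\le Cn\mu^2\log(1/\mu).
$$

There are $O(\log n)$ degrees and $O(\log^2n)$ rounds. By Steps 2 and 3, a round deletes an important column with probability at most $16n^{-4}+n^{-8}$. The total failure probability is thus at most $1/n$.

**Step 6: computation.** By Mehler's formula, $\langle H_q(w),H_q(w')\rangle/q!$ is the coefficient of $z^q$ in
$$
(1-z^2\tau^2)^{-n/2}\exp\left\{\frac{2z\langle w,w'\rangle-z^2\tau(\|w\|^2+\|w'\|^2)}{2(1-z^2\tau^2)}\right\}.
$$
It can be computed in $n^{O(1)}$ operations without forming a tensor. Since $\lceil e^{7q}\rceil\le\Lambda_q^{10}\le p$, each round needs $O(p^3)$ such evaluations. Generating the copies takes $p^3n^{O(1)}$ operations. ∎

### A.3 Proof of Theorem 3

For $j\notin\mathcal S$, we have $|\xi_j|\le b_1s\mu\le\xi_0/4$. A variable is therefore classified correctly whenever its sample covariance is within $\xi_0/5$ of $\xi_j$.

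Let $\tilde W=X+\tilde U$ denote $W$ in case (a) and $W^0$ in case (b). Then
$$
n^{-1}\langle\tilde W_j,y\rangle-\xi_j=n^{-1}\langle X_j,\varepsilon\rangle+n^{-1}\langle\tilde U_j,y\rangle .
$$
The first term is sub-Gaussian with proxy $C_2\sigma^2/n$. Given $\varepsilon$, the second is centered Gaussian with variance at most $2\nu\|y\|^2/n^2$. By (A1) and (A6), $\|y\|^2\le CVn$ except with probability $e^{-n}$.

For any fixed set $\mathcal A$, the probability of misclassifying one of its elements is thus at most
$$
e^{-n}+4|\mathcal A|\exp\{-c_1n/(\nu V)\}, \tag{9}
$$
where $c_1>0$ depends only on the fixed constants. In case (a), take $|\mathcal A|=p\ge n$. For small enough $c$, (9) is at most $1/n$.

In case (b), the hypotheses imply those of Theorem 2. The set $\hat{\mathcal A}$ is independent of $(W^0,y)$, so we may apply (9) conditionally on it. We have
$$
\frac n{\nu V}\ge c^{-1}n\mu^2\log(1/\mu),\qquad n\mu^2\log(1/\mu)\ge\tfrac12\log n .
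$$
On the event of Theorem 2, (9) is again at most $1/n$ for small enough $c$. ∎

### A.4 Proof of Theorem 4

For (a) and (b), let $\mathbf a$ and $\mathbf a'$ be $\sqrt n$ times the last two coordinate vectors of $\mathbb R^n$. Set the first $t$ columns equal to $\mathbf a$. Form $M$ disjoint pairs from the other columns, and set all remaining columns equal to $\mathbf a'$.

Both columns of pair $i$ equal a vector $z_i\in\mathbb R^{n-2}$ of squared norm $n$, except in one pair $J$, where both equal $z_J+\mathbf a/t$. The first $t$ columns and pair $J$ form the paired block, and all other coefficients vanish. The law of $y=t\mathbf a+\varepsilon$ does not depend on $J$ or the $z_i$.

Let $P_i$ be the law of the data when $J=i$. Suppose that some law $Q$ satisfies $D(P_i\|Q)\le\kappa$ for all $i$. Draw $J$ uniformly. If the data had law $Q$ independently of $J$, a set of at most $d$ variables would contain pair $J$ with probability at most $d/M$. Applying (B1) to the joint laws gives, for $d<M$,
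$$
\frac1M\sum_{i=1}^MP_i(\mathcal S\subseteq\hat{\mathcal Q})\le\frac{\kappa+\log2}{\log(M/d)} . \tag{10}
$$

*Part (a).* Take $M=\lfloor(p-t)/2\rfloor\ge p/4$. Choose disjoint subsets $I_0,I_1$ of $\{1,\dots,n-2\}$, each of size $h=\lfloor(n-2)/2\rfloor\ge n/3$. Let $z_J$ be supported on $I_1$, and every other $z_i$ on $I_0$. The nonzero entries are independent and uniform on $\{\pm\sqrt{n/h}\}$. Every realization satisfies (A5) with zero inner products. Let $Q$ be the law in which every pair is of the unimportant type.

Under $P_i$ and $Q$, only pair $i$ differs. The difference of its two surrogate columns is independent noise. Divide their sum by $\sqrt{2\nu}$, and put $\lambda=2n/(h\nu)$. A coordinate carrying a random sign then has law
$$
B=\tfrac12N(\sqrt\lambda,1)+\tfrac12N(-\sqrt\lambda,1).
$$
Its density with respect to $\Gamma=N(0,1)$ is $e^{-\lambda/2}\cosh(\sqrt\lambda x)$, which has second moment $\cosh\lambda$. Jensen's inequality and the bound $\log\cosh x\ge x^2/2-x^4/12$ give, respectively,
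$$
D(B\|\Gamma)\le\log\cosh\lambda\le\lambda^2/2,\qquad D(\Gamma\|B)\le\lambda^2/4 .
$$
The shift $\mathbf a/t$ contributes $n/(\nu t^2)$. Therefore
$$
D(P_i\|Q)\le\frac{3h\lambda^2}4+\frac n{\nu t^2}\le\frac{9n}{\nu^2}+\frac{4n}{\nu V}.
$$
By (10), the average success probability is at most $1/2$. Some deterministic design satisfies the same bound.

*Part (b).* Take $M=\min\{\lfloor(p-t)/2\rfloor,K_\mu\}$. Let the $z_i/\sqrt n$ be fixed unit vectors as in the definition of $K_\mu$. Then (A5) holds for every $J$. Let $Q$ be the law with no pair shifted. We have $D(P_i\|Q)=n/(\nu t^2)\le4n/(\nu V)$, and (10) applies.

*Part (c).* Write the orthogonal block as $X_k=\mathbf m/s+z_k$, where $\mathbf m=\sum_kX_k$. The $z_k$ span an $(s-1)$-dimensional subspace of $\mathbf m^\perp$. Take an isometric copy $(z_k')$ orthogonal to the whole block, and put $X_k'=\mathbf m/s+z_k'$.

These columns form a second orthogonal block with the same sum, and $\langle X_k,X_l'\rangle=n/s\le\mu n$. The two blocks span $2s-1<n$ dimensions, so the remaining columns can be chosen orthogonal to both. Either block can be the important one, and the law of the data is the same in both cases. A set of fewer than $2s$ variables cannot contain both blocks, so one of them is retained with probability at most $1/2$. ∎

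### A.5 Proofs of Corollaries 1 and 2

For $s\le\sqrt n$, the bounds $p\ge n$ and (3) give
$$
\log(p/s)\ge\tfrac12\log p,\qquad \log(K_\mu/s)\ge c\max\{\log n,n\mu^2\}. \tag{11}
$$
The model class increases with $s$ and $V$, so a lower bound may be proved at smaller values of these parameters.

For Corollary 1(a), use Theorem 3(b) with $V=b_1^2C_2s^2$, and Theorem 4(a) and (c) with $V=d=s$. For part (b), take $s=\lceil C\sqrt{n/\log n}\rceil$ and $V=s^2$. Then $n/(\nu V)\le C^{-2}\log n$, and Theorem 4(b) applies by (11). For part (c), $V=O(s)$ and $s\mu\le c$ imply $\nu V\mu^2\log(1/\mu)\to0$. The lower bounds are unchanged, since they used $V=s$.

For Corollary 2, note that $s\mu\to0$. Theorems 1 and 3(a), with (11), give the critical exponent $1-u-v$ for marginal rules.

If $u+v>2\theta$, then $n\mu^2\gg n/(\nu V)$. Theorem 4(b) therefore rules out every procedure when $\gamma>1-u-v$.

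If $u+v<2\theta$, Theorem 4(a) rules out $\gamma>\max\{1-u-v,1-2u\}$. Every smaller $\gamma$ is attained by Theorem 3(a) when $u\ge v$, and by Theorem 3(b) when $u<v$. ∎
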